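# Choosing the Edge Ordering for Graph Projection with Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The edge-addition projection of Day, Li and Lyu scans the edges of a graph in a stable ordering and keeps a maximal subgraph of maximum degree at most $\theta$. Its degree histogram has low node sensitivity under every such ordering, but its edge set need not. We ask how the number of edges that one node can change depends on the ordering. For the uniformly random ordering on $n$ nodes, the expected number in the worst graph is $\Theta(\theta^{3/2}\sqrt{\log n})$, provided that $n^{\gamma}\le\theta\le n^{2/3-\gamma}$ for a fixed $\gamma>0$. We also construct a data-independent random ordering for which it is $O(\theta\log^2 n)$, for all graphs and all $\theta$. No ordering can do better than $\theta$. With the new ordering, the unmodified projection turns edge privacy into $(\epsilon,\delta)$-node privacy at a factor $O(\theta\log n\log(n/\delta))$ in $\epsilon$, even if the ordering is published.

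**Keywords:** Differential privacy; Graph projection; Random greedy $b$-matching

## 1. INTRODUCTION

Node differential privacy (node-DP) hides a person together with all of that person's relationships. Since one node may touch every other node, many node-private algorithms begin by projecting the input to a $\theta$-bounded graph, that is, one of maximum degree at most $\theta$. Day, Li and Lyu [7] proposed a very simple projection, $\pi_\theta$. It goes through the edges in a stable ordering and keeps an edge whenever both endpoints still have room. The result is maximal, its degree histogram has sensitivity $2\theta+1$, and its cumulative histogram has sensitivity $\theta+1$.

These guarantees hold for every stable ordering, and the experiments in [7] found that changing the ordering has little effect. The reason is that each edge of a new node starts a chain of changed decisions, and degrees change only at the ends of the chain. The proof in [7] needs only that the chain is finite. Other statistics, such as the number of edges joining two people with the same attribute, can register every edge of the chain. Long chains do occur under unfavorable orderings, and later work has responded by restricting the input [10] or by randomizing the degree bounds [1].

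In this paper we leave the projection alone and study its one free choice. *How long are the chains under a random ordering, and which stable ordering makes them short?* The uniformly random ordering is the obvious candidate, since for $\theta=1$ it gives the random greedy matching, which is known for its stability [5, 14]. For large $\theta$ it turns out to be polynomially worse than the best choice. Our contributions are the following.

1. We give a random ordering, Sweep, that depends on neither the graph nor $\theta$. For any two node-neighboring graphs, the two projections differ in $O(\theta\log n\log(n/\delta))$ edges with probability at least $1-\delta$ (Theorem 1). To our knowledge, this is the first projection for general $\theta$ that is always maximal and changes $\theta\cdot\mathrm{polylog}(n)$ edges in expectation on all graphs. The bound previously available for $\pi_\theta$ on all graphs was $O(n\sqrt\theta)$ [10].

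2. We determine the behavior of the uniform ordering up to a constant factor when $n^\gamma\le\theta\le n^{2/3-\gamma}$, for fixed $\gamma>0$. The worst-case expected number of changed edges is $\Theta(\theta^{3/2}\sqrt{\log n})$ (Theorems 2 and 3). The lower bound already applies to a single count of same-attribute edges. The upper bound is the main technical result.

Section 2 defines the problem. Section 3 presents Sweep, and Section 4 analyzes the lexicographic and uniform orderings. Related work and conclusions follow in Sections 5 and 6.

## 2. PRELIMINARIES

### 2.1 Problem Definition

Graphs are simple and undirected, with node ids in a public set $[n]$. We identify a graph with its edge set, so an absent node is an isolated one. We write $G\simeq G'$ if $G$ is obtained from $G'$ by deleting all edges at one node $v^+$. Throughout, $1\le\theta<n$ and $\ell=\ln n$.

An *ordering* $\Lambda$ is a total order on the pairs of $[n]$. Restricting it to the edges of each graph gives a stable ordering in the sense of [7]. We write $\pi^\Lambda_\theta$ for the resulting projection.

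**DEFINITION 1.** *The node-to-edge sensitivity of a distribution $\mathcal D$ over orderings is*
$$\Delta_\theta(\mathcal D)=\max_{G\simeq G'}\ \mathbb E_{\Lambda\sim\mathcal D}\,\bigl|\pi^\Lambda_\theta(G)\,\triangle\,\pi^\Lambda_\theta(G')\bigr| .$$

A star with $\theta$ edges shows that $\Delta_\theta(\mathcal D)\ge\theta$ for every $\mathcal D$.

### 2.2 Differential Privacy

An algorithm $\mathcal M$ satisfies $(\epsilon,\delta)$-node-DP if $\Pr[\mathcal M(G)\in O]\le e^\epsilon\Pr[\mathcal M(G')\in O]+\delta$ for all events $O$ and all node-neighboring $G,G'$, in either order. It satisfies $\epsilon$-edge-DP on $\theta$-bounded graphs if the same holds, with $\delta=0$, for $\theta$-bounded graphs that differ in one edge. See [8, 11] for background.

### 2.3 The Token Process

It is convenient to give each node $v$ its own capacity $b_v$. The *plain run* with capacities $b$ starts from residual capacities $b$. It accepts an edge if both endpoints have positive residual, and then lowers both residuals by one. A node with residual $0$ is *full*. Thus $\pi_\theta$ is the plain run with $b\equiv\theta$.

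We now restate the chain argument of [7, Lemma 1] as a single process. The *token process* maintains a residual vector $R$ and a node $x$, the *holder*. Initially $R=b$ and $x=v$, where $b_v\ge1$. Each edge is handled in one of three ways.

- **Reject.** If an endpoint is full, nothing changes.
- **Pass.** Otherwise, if the edge is $xz$ and $R_x=1$, then $R_x$ becomes $0$ and $z$ becomes the holder. The residual $R_z$ is unchanged.
- **Keep.** Otherwise, both endpoints lose one unit of residual.

The holder is never full, and former holders are full forever. Until the next pass, the process agrees with the plain run from $R$. That pass occurs exactly when the holder becomes full in the plain run. Let $L$ denote the total number of passes.

**LEMMA 1.** *After any prefix of the edges, the plain runs with capacities $b$ and $b-\mathbf 1_v$ have residual vectors $R$ and $R-\mathbf 1_x$, in some order. They disagree exactly on the passed edges.*

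PROOF OF LEMMA 1. We use induction on the prefix. A rejected edge is refused by both runs, and a kept edge is accepted by both. A passed edge $xz$ is accepted only by the run with residuals $R$. The two residual vectors then become $R-\mathbf 1_x-\mathbf 1_z$ and $R-\mathbf 1_x$, as required. □

Changing a capacity one unit at a time gives two consequences.

**(P1)** Changing one capacity by $r$ changes at most $r$ coordinates of the residual vector of a plain run, after any prefix.

**(P2)** If $G\simeq G'$, then $|\pi^\Lambda_\theta(G)\triangle\pi^\Lambda_\theta(G')|\le L_1+\dots+L_\theta$. Here $L_j$ counts the passes of the token process on $G'$ that starts at $v^+$, with capacity $j$ at $v^+$ and $\theta$ elsewhere.

## 3. PROPOSED ORDERING

### 3.1 The Sweep Ordering

Sweep is shown in Algorithm 1. It goes through the nodes repeatedly, in the order of their ids. In its turn, a node lists a random fraction of its remaining pairs to later nodes. The scale of this fraction is itself random, a device familiar from the Decay protocol for radio networks [2].

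---
**Algorithm 1** Sweep ordering.

**Input:** The number $n$ of ids. **Output:** An ordering $\Lambda$.

1. $K\leftarrow\lceil\log_2(2n)\rceil$; $\Lambda\leftarrow$ the empty list.
2. While some pair is unlisted, perform a *round*, in which $u=1,\dots,n$ successively take a *turn*:
   - Draw a reach $w$. It equals $0$ with probability $1/3$, equals $1$ with probability $1/3$, and equals $2^{-i}$ with probability $1/(3K)$ for each $i\in[K]$.
   - Draw a fresh uniform mark $\xi_z\in(0,1)$ for each unlisted pair $uz$ with $z>u$.
   - Append the pairs with $\xi_z\le w$ to $\Lambda$, in increasing order of marks.
3. Return $\Lambda$.

---

To order a given graph, only its edges need marks. Each edge is listed after at most three rounds in expectation, so the expected time is $O(n+|E|\log|E|)$.

The idea is that a node which receives the token during its own turn has a fair chance of stopping before it fills up. The token then cannot move until the next round.

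**LEMMA 2.** *Fix any graph, capacities and initial holder. Let $\beta\in(0,1)$ and $J=\lceil3\ln(2n/\beta)\rceil$. Under Sweep, $\Pr[L>48KJ]\le\beta$.*

PROOF OF LEMMA 2. Call the turn of $u$ *active* if $u$ holds the token at some moment of it, and *successful* if $u$ holds the token at its end. Every pair listed in the turn contains $u$. Hence an inactive turn has no pass, and an active turn has at most two. After a successful turn, no pair containing $u$ is listed in the rest of the round. So each round has at most one successful turn.

We claim that, given the past, an active turn is successful with probability at least $q=1/(6K)$. Let $x$ be the holder when the turn of $u$ begins. If $x<u$, the turn cannot be active. If $x=u$, the event $w=0$ gives success.

Suppose that $x>u$. The turn can be active only if $ux$ is an unlisted edge, $R_x=1$, and $r:=R_u\ge1$. Assume these conditions. Let $Z$ be the set of nodes $z>u$, other than $x$, that are not full and for which $uz$ is an unlisted edge. If $|Z|<r$, then $u$ cannot fill up, and an active turn is always successful.

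Otherwise let $s$ be the $r$-th smallest mark in $Z$, so that $\mathbb E s=r/(|Z|+1)\ge1/n$. The variables $s,w,\xi_x$ are independent. An active turn requires $\xi_x<s$, so it has probability at most $\mathbb Es$. The turn is successful if $\xi_x\le w<s$, and this has probability at least
$$\frac1{3K}\,\mathbb E\sum_{i\in[K]:\,2^{-i}<s}2^{-i}\ \ge\ \frac{\mathbb E s-2^{-K}}{3K}\ \ge\ \frac{\mathbb Es}{6K}.$$
This proves the claim.

Let $A$ and $B$ count the active and the successful turns so far. By the claim, $2^{-B}(1-q/2)^{-A}$ is a supermartingale. After $J$ rounds we have $B\le J$, so Markov's inequality gives
$$\Pr[A\ge4J/q]\le2^Je^{-2J}\le\beta/2 .$$
All pairs are listed once every node has drawn $w=1$. This fails to happen within $J$ rounds with probability at most $n(2/3)^J\le\beta/2$. Outside these two events, $L\le2A\le48KJ$. □

### 3.2 Sensitivity and Privacy

**THEOREM 1.** *Let $\delta\in(0,1)$ and $S=48\,\theta\,\lceil\log_2(2n)\rceil\,\lceil3\ln(2n\theta/\delta)\rceil$. For every fixed $G\simeq G'$ and for $\Lambda$ drawn by Sweep,*
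$$\Pr\bigl[\,|\pi^\Lambda_\theta(G)\triangle\pi^\Lambda_\theta(G')|>S\,\bigr]\le\delta .$$
*In particular, $\Delta_\theta(\mathrm{Sweep})=O(\theta\log^2n)$. Moreover, if $\mathcal M$ satisfies $(\epsilon/S)$-edge-DP on $\theta$-bounded graphs, then drawing $\Lambda$ and publishing $(\Lambda,\mathcal M(\pi^\Lambda_\theta(G)))$ satisfies $(\epsilon,\delta)$-node-DP.*

PROOF OF THEOREM 1. Apply Lemma 2 with $\beta=\delta/\theta$ to each term in (P2). For the expectation, take $\delta=n^{-2}$ and note that the difference never exceeds $n^2$.

For privacy, fix an ordering under which the two projections differ in at most $S$ edges. One projection can be turned into the other by first deleting and then adding edges, and all intermediate graphs are $\theta$-bounded. The two output distributions of $\mathcal M$ are therefore within a factor $e^\epsilon$. The other orderings have total probability at most $\delta$. □

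Every outcome of Sweep is a stable ordering. Maximality and the worst-case histogram sensitivities of [7] therefore continue to hold.

## 4. ANALYSIS OF STANDARD ORDERINGS

We now turn to the two orderings that appear in [7]: the lexicographic ordering by ids, and the uniformly random ordering, denoted Unif.

### 4.1 The Lexicographic Ordering

Randomizing only the ids does not give short chains.

**LEMMA 3.** *Let $n=g(\theta+1)$ for an integer $g\ge2$. The lexicographic ordering under a uniformly random permutation of the ids has node-to-edge sensitivity at least $n/8$.*

PROOF OF LEMMA 3. On a complete graph, the projection consists of cliques on consecutive blocks of $\theta+1$ nodes. Removing a node of block $i$ moves the first node of each later block into the preceding block. This destroys at least $\theta(g-i)$ edges. Since $i$ is uniform, the expectation is at least $\theta(g-1)/2\ge n/8$. □

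### 4.2 A Lower Bound for the Uniform Ordering

We can generate Unif by giving the edges independent, identically distributed, continuous arrival times. The time at which a node fills up can then be made predictable to a relative error of about $\sqrt{\ell/\theta}$. This lets us build many layers that fill up one after another.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. Fix $\gamma\in(0,1/3)$, let $n$ be large enough, and let $C\ln n\le\theta\le n^{2/3-\gamma}$. Then*
$$\Delta_\theta(\mathrm{Unif})=\Omega_\gamma\bigl(\theta^{3/2}\sqrt{\log n}\bigr).$$
*More precisely, there are $G\simeq G'$, a 2-coloring of the nodes, and numbers $Q,Q'$ with $|Q-Q'|=\Omega_\gamma(\theta^{3/2}\sqrt{\log n})$, such that with probability at least $1-1/n$ the two projections have exactly $Q$ and $Q'$ monochromatic edges.*

PROOF OF THEOREM 2. Put $\eta=20\sqrt{\ell/\theta}$, and choose $C$ so that $\eta\le1/100$. Let $N=\lceil\theta n^\gamma\rceil$ and $\tau_i=(\theta/N)e^{5\eta(i-1)}$. Let $k$ be the largest index with $\tau_k\le1/2$. Then $k=\Theta_\gamma(\sqrt{\theta\ell})$.

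*The graph.* Take disjoint layers $V_1,\dots,V_{k+1}$, where $|V_1|=N$ and all other layers have size $2N$. They use $O(n^{1-\gamma/2}\sqrt\ell)<n$ nodes. Set $d_1=\theta$ and $d_i=\theta/2$ for $i\ge2$. Give each pair between $V_i$ and $V_{i+1}$ an independent time, uniform on $[0,2N\tau_i/d_i]$. This interval contains $[0,1]$. Let $G'$ consist of the pairs with time at most $1$, and obtain $G$ by removing one node of $V_1$. Given $G'$, its edge times are independent and uniform on $[0,1]$, so they induce a uniform ordering.

*An ideal run.* For each of the two graphs, consider the following procedure. Set $B_u=0$ on $V_1$. For $i=1,\dots,k$, each $u\in V_i$ *selects* its $\theta-B_u$ earliest pairs to $V_{i+1}$. Let $T_u$ be the time of the last of them. For $z\in V_{i+1}$, let $B_z$ be the number of nodes that selected their pair with $z$. The procedure stops and fails unless, at each step,
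$$|T_u-\tau_i|\le2\eta\tau_i\quad(u\in V_i),\qquad |B_z-\theta/2|\le\eta\theta/2\quad(z\in V_{i+1}).$$
The number $m_i$ of pairs selected in step $i$ satisfies $m_1=\theta|V_1|$ and $m_i=2N\theta-m_{i-1}$. Therefore
$$m_i=\theta N\ \text{ for }G',\qquad m_i=\theta N+(-1)^i\theta\ \text{ for }G. \tag{1}$$

*Failure is unlikely.* By the Chernoff bound, a sum of independent indicators with mean at most $2\theta$ deviates from its mean by $\eta\theta/4$ with probability at most $2e^{-\eta^2\theta/96}\le2n^{-4}$. Condition on the steps before $i$, and suppose that they did not fail.

The nodes of $V_i$ select independent uniform subsets of $V_{i+1}$. So $B_z$ is such a sum, and its mean $m_i/(2N)$ is within $1$ of $\theta/2$. Also, the number of pairs from $u$ to $V_{i+1}$ with time at most $(1\pm2\eta)\tau_i$ is binomial with mean $(1\pm2\eta)d_i$, whereas $|\theta-B_u-d_i|\le\eta d_i$. Any failure thus requires one of these sums to deviate by at least $\eta\theta/4$. A union bound over both graphs gives failure probability at most $12n^{-3}\le1/n$.

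*The ideal run is the projection.* Suppose that there is no failure. All selected pairs have time below $1$, so they are edges, and they form a $\theta$-bounded graph. Since $(1+2\eta)\tau_{i-1}<(1-2\eta)\tau_i$, all $\theta$ selected edges at a node $u\in V_i$, $i\le k$, have arrived by time $T_u$. Every unselected edge from $u$ to $V_{i+1}$ arrives after $T_u$. By induction along the ordering, $\pi_\theta$ accepts exactly the selected edges.

By averaging, some fixed $G'$ has conditional failure probability at most $1/n$. Color $V_1,V_2$ red, $V_3,V_4$ blue, and so on alternately. The number of monochromatic projected edges is $\sum_{i\text{ odd}}m_i$. By (1), it differs by $\theta\lceil k/2\rceil$ between the two graphs. □

On $\theta$-bounded graphs, the monochromatic edge count has node sensitivity at most $\theta$. After a uniformly ordered projection, Laplace noise of scale $o(\theta^{3/2}\sqrt{\log n})$ does not hide $v^+$ in this range of $\theta$, even if the ordering is secret. Comparing the output with $(Q+Q')/2$ distinguishes the two graphs.

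**Remark.** The constant bound for *edge* updates at $\theta=1$ [5] does not extend to large $\theta$ either. Start the construction at $\tau_1=1/4$, so that $k=\Theta(1/\eta)$. Instead of removing a node, attach one pendant edge to some $u\in V_1$. If it arrives before time $1/5$, the same proof applies with $B_u=1$, and every $m_i$ changes by one. With $n=\theta^2$, a single edge therefore changes $\Omega(\sqrt{\theta/\log\theta})$ edges in expectation.

### 4.3 A Matching Upper Bound

**THEOREM 3.** *For all $2\le\theta<n$,*
$$\Delta_\theta(\mathrm{Unif})=O\Bigl(\theta^{3/2}\sqrt{\log n}\cdot\frac{\log n}{\log\theta}+\theta\log^2n\Bigr).$$
*Consequently, $\Delta_\theta(\mathrm{Unif})=\Theta_\gamma(\theta^{3/2}\sqrt{\log n})$ for $n^\gamma\le\theta\le n^{2/3-\gamma}$.*

By (P2), it suffices to study one token process with all capacities at most $\theta$. The intuition is as follows. Consider a holder that is about to pass the token. If its available neighbors will stay available for long, then the next holder keeps the token for long, and this cannot happen often. If they will soon be full, we compare with the histories in which the holder has received somewhat fewer edges. Those histories are not much less likely, and in them the token tends to get stuck. So this case cannot happen often either.

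We give the edges independent exponential arrival times of rate $1$. The *history* $\omega$ at time $t$ consists of the edges that have arrived, with their times. The *state* $(U,R,x)$, where $U$ is the set of edges that have not arrived, is a Markov process. Write
$$r=R_x,\qquad \mathcal A=\{z: xz\in U,\ R_z\ge1\},\qquad a=|\mathcal A|,\qquad\lambda=e^t-1 .$$
Passes occur at rate $a\mathbf 1_{r=1}$.

**Loose edges.** An edge $xz$ at the current holder is *loose* if it was kept, $z$ has never held the token, and every rejected edge $zv$ found $v$ full when it arrived. Let $f$ be the number of loose edges, and let $\kappa\ge f$ be the number of kept edges at $x$. For $z\in\mathcal A$, let $\omega+xz$ be the history in which $xz$ is inserted at an independent exponential time conditioned to lie in $[0,t]$.

**LEMMA 4.** *The following hold for arbitrary capacities.*

*(a) If $r\ge2$ and $z\in\mathcal A$, then inserting $xz$ at any time in $[0,t]$ changes no other decision. The edge $xz$ is then loose, and the state becomes $(U-xz,\ R-\mathbf 1_x-\mathbf 1_z,\ x)$. Conversely, deleting a loose edge $xz$ changes no other decision and gives a history with $r\ge2$ and $z\in\mathcal A$.*

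*(b) For every nonnegative function $g$ of histories,*
$$\mathbb E[f(\omega)g(\omega)]=\lambda\,\mathbb E\Bigl[\mathbf 1_{r\ge2}\sum_{z\in\mathcal A}g(\omega+xz)\Bigr].$$

*(c) If $r\ge2$, then $\sum_{z\in\mathcal A}\bigl(f(\omega+xz)-f(\omega)\bigr)\le a+\kappa$, whatever the insertion times.*

PROOF OF LEMMA 4. (a) We use induction along the arrivals. In $\omega$, node $x$ always has residual at least $2$. Node $z$ always has residual at least $1$, so it has never held the token. Hence the inserted edge is kept. Just before any edge that $\omega$ keeps at $x$, the residual of $x$ is at least $3$, and for $z$ it is at least $2$. These edges are thus still kept with one unit less, and a pass to $x$ is still possible. Rejected edges stay rejected because residuals only decrease. Since $z$ is never full in $\omega$, each rejected edge $zv$ found $v$ full. So $xz$ is loose.

Deleting a loose edge $xz$ raises only the residuals of $x$ and $z$. Kept edges stay kept. Passes are unaffected because neither node has ever passed the token on. Each rejected edge had a full endpoint other than $x$ and $z$, since $x$ was never full and $xz$ is loose. So it stays rejected.

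(b) Fix an ordered pair $(y,z)$ that forms an edge, and condition on the history $\omega^\circ$ of all other edges. By (a), the holder is $y$ and $yz$ is loose exactly when $yz$ has arrived and $\omega^\circ$ has holder $y$, $r\ge2$ and $z\in\mathcal A$. The odds that $yz$ has arrived are $(1-e^{-t})/e^{-t}=\lambda$. Summing over $(y,z)$ gives the identity.

(c) The inserted edges contribute $a$ in total. Consider a kept edge $xz'$ that is not loose in $\omega$. If $z'$ has held the token, no insertion makes it loose. Otherwise, fix a rejected edge $z'v$ that found $v$ not full. Here $v\ne x$, because $xz'$ was kept. Inserting $xz$ can make $xz'$ loose only if $z=v$. So each of the $\kappa$ kept edges contributes at most once. □

Part (b) suggests that $f$ is about $\lambda a$. The next lemma gives the lower estimate that we need. Define
$$a^*(t)=512\,\ell\,(1+1/\lambda)+\sqrt{512\,\theta\ell/\lambda}.$$

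**LEMMA 5.** *Suppose that all capacities are at most $\theta$, and fix $t>0$. Outside an event of probability at most $n^{-6}$,*
$$a\ge a^*(t)\quad\Longrightarrow\quad f\ \ge\ \lambda(a+1)\exp\Bigl(-\frac{28\sqrt{\theta\ell}}{t\,a}\Bigr).$$

Appendix A contains the proof.

**Remaining lifetime of the neighbors.** A *window* is an interval $W=[t_0,t_1]$ of length $|W|=\min(t_0,1/8)$. Fix a window, a time $t\in W$ and a state $(U,R,x)$. Start a plain run on $U$ at time $t$, with fresh exponential clocks and capacities $R$, except that $x$ gets capacity $0$. Define
$$\Psi=\mathbb E\int_t^{t_1}\bigl|\{z\in\mathcal A: z\text{ is not full at time }s\text{ in this run}\}\bigr|\,ds .$$
The set $\mathcal A$ is frozen at time $t$. Thus $\Psi$ depends only on the state and on $t$, and it is continuous in $t$. We call the state *safe* if $\Psi\le r/2$.

**LEMMA 6.** *Suppose that all capacities are at most $\theta$.*

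*(a) Deleting a loose edge increases $\Psi$ by at most $1/4$.*

*(b) $\int_W\mathbb E[\Psi\mathbf 1_{r=1}]\,dt\le|W|$.*

*(c) $\int_W\mathbb E[(a/r)\mathbf 1_{\mathrm{safe}}]\,dt\le\frac83(1+\ln\theta)$.*

PROOF OF LEMMA 6. (a) Deleting $xz$ adds $z$ to $\mathcal A$ and raises the capacity of $z$ by one. The edge $xz$ itself plays no role in the run, since $x$ has capacity $0$. By (P1), the integrand increases by at most $2$, and $2|W|\le1/4$.

(b) When $r=1$, the token passes to each $z\in\mathcal A$ at rate $1$. Node $x$ is then full, and $z$ holds the token until it would become full in the run that defines $\Psi$. The integral is therefore the expected total time, within $W$, for which the token is held by nodes that received it during $W$. This is at most $|W|$.

(c) Start from a safe state at time $t$, and consider the plain run with capacities $R$. The holder passes by time $t_1$ only if it accepts $r$ edges by then in this run. Its acceptance rate is at most the number of nodes of $\mathcal A$ that are not full. By (P1), that number exceeds the integrand of $\Psi$ by at most $r$. Hence
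$$r\,\Pr[\text{the holder passes by }t_1]\le\Psi+r|W|\le5r/8 .$$
So, from the first time in $W$ that a holder is safe, it keeps the token until $t_1$ with probability at least $3/8$. By the strong Markov property, the expected number of holders that are ever safe in $W$ is at most $8/3$.

While a node holds the token, its residual $r$ drops by one at rate $a$. From its first safe time until it passes, the expected integral of $a/r$ is therefore at most $\sum_{j\le\theta}1/j\le1+\ln\theta$. Multiplying the two bounds proves (c). □

PROOF OF THEOREM 3. Fix a window $W$ and a time $t\in W$, and put
$$h=\frac{1120\sqrt{\theta\ell}}{t_0\ln\theta}.$$
We bound the pass rate $\mathbb E[a\mathbf 1_{r=1}]$. States with $a<\max(a^*(t),h)$ contribute at most $a^*(t)+h$. States with $\Psi>a/h$ contribute at most $h\,\mathbb E[\Psi\mathbf 1_{r=1}]$.

For the remaining states, fix an integer $a_0$ with $\max(a^*(t),h)\le a_0\le n$. For $j\ge1$ define the event
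$$\mathcal F_j=\bigl\{\,r=j,\quad a=a_0+j-1,\quad\Psi\le a_0/h+(j-1)/4\,\bigr\}.$$
We must bound the sum of $a_0\Pr[\mathcal F_1]$ over $a_0$.

If $r\ge2$, $z\in\mathcal A$ and $\omega+xz\in\mathcal F_j$, then $\omega\in\mathcal F_{j+1}$, by Lemmas 4(a) and 6(a). Lemma 4(b) therefore gives
$$\mathbb E[f\mathbf 1_{\mathcal F_j}]\le\lambda(a_0+j)\Pr[\mathcal F_{j+1}].$$
Let $\mathcal E$ be the exceptional event of Lemma 5, and let $\rho=\exp(-h\ln\theta/(40a_0))$. On $\mathcal F_j\setminus\mathcal E$ we have $f\ge\lambda(a_0+j)\rho$. Thus
$$\Pr[\mathcal F_{j+1}]\ge\rho\Pr[\mathcal F_j]-\Pr[\mathcal F_j\cap\mathcal E].$$
Let $D=\lceil4a_0/h\rceil$. Then $D\le5a_0/h$, and so $\rho^{2D}\ge\theta^{-1/4}$. The events $\mathcal F_j$ are disjoint, so iterating gives
$$\Pr[\mathcal F_1]\le\theta^{1/4}\bigl(\Pr[\mathcal F_j]+n^{-6}\bigr)\qquad(1\le j\le2D). \tag{2}$$

For $D\le j<2D$, every state in $\mathcal F_j$ has $\Psi\le j/4+j/4$ and is thus safe. It also satisfies $a_0/D\le2a/r$. We multiply (2) by $a_0$, average over these $D$ values of $j$, and sum over $a_0$. Different pairs $(a_0,j)$ give disjoint events. Adding the two earlier contributions, we obtain
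$$\mathbb E[a\mathbf 1_{r=1}]\le a^*(t)+h+h\,\mathbb E[\Psi\mathbf 1_{r=1}]+\theta^{1/4}\bigl(2\,\mathbb E[(a/r)\mathbf 1_{\mathrm{safe}}]+n^{-4}\bigr).$$
By Lemma 6(b,c) and $|W|\le t_0$, the expected number of passes in $W$ is at most
$$\int_Wa^*(t)\,dt+2h|W|+O(\theta^{1/4}\ln\theta)=\int_Wa^*(t)\,dt+O\Bigl(\frac{\sqrt{\theta\ell}}{\ln\theta}\Bigr).$$

Starting at time $n^{-2}$, we need $O(\ell)$ consecutive windows to reach time $3\ell$. The expected number of edges that arrive outside these windows is at most $\binom n2(n^{-2}+n^{-3})\le1$. Since $\lambda\ge t$ and $\int_0^\infty(e^t-1)^{-1/2}dt=\pi$, the integral of $a^*$ over all the windows is $O(\ell^2+\sqrt{\theta\ell})$. Altogether,
$$\mathbb EL=O\bigl(\sqrt{\theta\ell}\cdot\ell/\ln\theta+\ell^2\bigr).$$
The first statement now follows from (P2). The second follows from the first and Theorem 2. □

## 5. RELATED WORK

**Projections for node-DP.** Degree-bounding projections go back to Blocki et al. [4] and Kasiviswanathan et al. [11]. Low-sensitivity degree histograms were given by Raskhodnikova and Smith [13] and by Day, Li and Lyu [7]. The closest analysis to ours is that of Jain, Smith and Wagaman [10]. For graphs with at most $p$ nodes of degree above $\theta$, they show that one node changes at most $\theta+2p\sqrt{\min(\theta,p)}$ edges of $\pi_\theta$. They also show that this is tight up to a constant when the ordering is chosen in the worst case. Our bounds are for random orderings and do not depend on $p$.

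Aden-Ali et al. [1] recently removed the chains altogether by giving each node a noisy cutoff between $\theta$ and a somewhat larger bound. Their projection can be followed by any algorithm that is node-private on bounded-degree graphs, without the logarithmic factors of Theorem 1. In exchange, it uses secret randomness and part of the privacy budget, and its output need not be maximal for the degree bound it enforces. Theorem 1 retains maximality and allows the ordering to be published, so the two guarantees are incomparable. The random reach in Sweep serves a purpose similar to their cutoffs, but it only postpones edges.

**Random greedy algorithms.** Censor-Hillel, Haramaty and Karnin [5] proved that the random greedy maximal independent set changes by $O(1)$ elements per update in expectation. Applied to the line graph, this covers edge updates for $\theta=1$. Fischer and Noever [9] showed that its dependency depth is $O(\log n)$ with high probability, and Yoshida and Zhou [14] studied the edge and node sensitivity of matchings. These works concern unit capacities. Bender et al. [3] analyze a similar chain for greedy two-choice load balancing. There the recourse is linear in the average load, and the allocation rule differs from ours.

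## 6. CONCLUSION

The choice of a stable ordering does not affect the histogram sensitivity bounds of the edge-addition projection, but it governs the sensitivity of the projected edge set. The lexicographic ordering can change $\Omega(n)$ edges. For $n^\gamma\le\theta\le n^{2/3-\gamma}$, the uniform ordering changes $\Theta(\theta^{3/2}\sqrt{\log n})$ edges in expectation in the worst case. Sweep changes $O(\theta\log^2n)$, which is optimal up to the logarithmic factors.

These comparisons are asymptotic, and we do not claim that Sweep is better at the small values of $\theta$ used in the experiments of [7]. Two questions remain open: the exact order of $\Delta_\theta(\mathrm{Unif})$ outside the range above, and how much of the factor $\log^2n$ is necessary for the best ordering.

## APPENDIX

## A. PROOF OF LEMMA 5

We derive a differential inequality for a moment generating function from Lemma 4(b), following Chatterjee's method [6]. The variance term comes from Lemma 4(c), which is modeled on the double counting behind the Moon–Moser inequality [12].

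PROOF OF LEMMA 5. Fix a node $y$ and an integer $a_0\in[n]$. Consider the *modified* token process in which the capacity of $y$ is raised to $n$. In this process, let $F=\lambda a-f$ and
$$\mathcal B=\{x=y,\quad a\le a_0,\quad a+\kappa\le a_0+\theta\}.$$
On $\mathcal B$ we have $r=n-\kappa\ge a+1$, so $r\ge2$ whenever $\mathcal A$ is nonempty. By Lemma 4(a), inserting an edge to $\mathcal A$ lowers $a$ by one and raises $\kappa$ by one. Hence $\mathcal B$ is closed under such insertions.

For $s\ge0$, let $M(s)=\mathbb E[\mathbf 1_{\mathcal B}e^{sF}]$. Apply Lemma 4(b) with $g=\mathbf 1_{\mathcal B}e^{sF}$, then the convexity of the exponential, and then Lemma 4(c):
$$\begin{aligned}
M'(s)&=\mathbb E\bigl[\mathbf 1_{\mathcal B}(\lambda a-f)e^{sF}\bigr]\\
&\le\lambda\,\mathbb E\Bigl[\mathbf 1_{\mathcal B}\sum_{z\in\mathcal A}\bigl(e^{sF(\omega)}-e^{sF(\omega+xz)}\bigr)\Bigr]\\
&\le s\lambda\,\mathbb E\Bigl[\mathbf 1_{\mathcal B}\,e^{sF(\omega)}\sum_{z\in\mathcal A}\bigl(\lambda+f(\omega+xz)-f(\omega)\bigr)\Bigr]\\
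&\le s\,\sigma^2M(s),
\end{aligned}$$
where $\sigma^2=\lambda(\lambda a_0+a_0+\theta)$. Since $M(0)\le1$, we get $M(s)\le e^{s^2\sigma^2/2}$. Markov's inequality then gives
$$\Pr[\mathcal B\text{ and }F\ge4\sigma\sqrt\ell\,]\le n^{-8}.$$

Now suppose that the original process has $x=y$ and $a=a_0$ at time $t$. Then $y$ has never been full and has never passed the token on, so raising its capacity changes no decision. The modified process thus has the same $a$, $f$ and $\kappa\le\theta$, and its history lies in $\mathcal B$. A union bound over $y$ and $a_0$ shows that, with probability at least $1-n^{-6}$, the original process satisfies
$$f\ge\lambda(a-Y),\qquad\text{where } Y=4\sqrt{\ell\bigl(a+(a+\theta)/\lambda\bigr)}. \tag{3}$$
The case $a=0$ is trivial.

Assume (3) and $a\ge a^*(t)$. Then
$$Y^2=16\ell a(1+1/\lambda)+16\theta\ell/\lambda\le a^2/32+a^2/32,$$
so $1\le Y\le a/4$. It follows that $\theta\ge f\ge3\lambda a/4$, and hence $a\le2\theta/\lambda$. Substituting this into the definition of $Y$ gives
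$$Y^2\le\frac{48\,\theta\ell\,(1+\lambda)}{\lambda^2}\le\frac{49\,\theta\ell}{t^2},$$
because $\lambda/\sqrt{1+\lambda}=2\sinh(t/2)\ge t$. Finally,
$$\frac f{\lambda(a+1)}\ge1-\frac{Y+1}{a+1}\ge1-\frac{2Y}a\ge e^{-4Y/a}\ge\exp\Bigl(-\frac{28\sqrt{\theta\ell}}{t\,a}\Bigr).\qquad\square$$
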